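# A Short Proof of Strong Convergence for an Algorithm for Equilibrium, Variational Inequality, and Fixed-Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Kangtunyakarn's strong convergence theorem in Hilbert space. The theorem concerns an anchored iteration for a monotone equilibrium problem, an inverse-strongly monotone variational inequality, and a countable family of nonexpansive mappings, assumed to have a common solution. One inequality replaces the theory of the infinite $S$-mapping, and a corrected squared distance replaces both asymptotic regularity and the usual two-case argument. The summability and bounded-variation conditions of the original theorem are not needed.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$. A mapping $T:C\to C$ is *nonexpansive* if it is $1$-Lipschitz, and $\operatorname{Fix}(T)$ denotes its fixed-point set. For $\alpha>0$, a mapping $A:C\to H$ is *$\alpha$-inverse-strongly monotone* if

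$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\qquad \forall x,y\in C. \tag{1.1}$$

Such a mapping is monotone and Lipschitz. The equilibrium problem for $F:C\times C\to\mathbb R$ (see [1, 2]) and the variational inequality for $A$ have the solution sets

$$\begin{aligned}
EP(F)&=\{x\in C: F(x,y)\ge0\ \ \forall y\in C\},\\
VI(C,A)&=\{x\in C:\langle Ax,y-x\rangle\ge0\ \ \forall y\in C\}.
\end{aligned}$$

In 2011, Kangtunyakarn [3, Theorem 3.1] proved strong convergence of the scheme (3.1) below, which is of Halpern type [4], to a point that solves both problems and is fixed by infinitely many given nonexpansive mappings. His proof constructs the limit of certain mappings $S_n$ and determines its fixed points. It then uses five summability conditions to show that $x_{n+1}-x_n\to0$, and treats the three kinds of solution sets by separate arguments.

We know of no later proof written for this particular theorem. The shortest existing route that we know is to write the scheme as $x_{n+1}=\alpha_nu+(1-\alpha_n)W_nx_n$ and apply the 2012 theorem of Aoyama, Kimura, and Kohsaka [5, Theorem 4.1], as Aoyama [6] did for another scheme. That route also dispenses with summability. It requires checking that $\{W_n\}$ is a strongly quasi-nonexpansive sequence and has a demiclosedness property. The general theorem in turn rests on Maingé's lemma [7], two reindexing lemmas, and two cases, in each of which $W_nx_n-x_n\to0$ is proved along suitable indices. The case analysis can also be packaged in a scalar lemma [8].

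The proof in this paper uses none of that machinery. It rests on three observations.

1. The decrease of squared distance under $S_n$ controls each residual $\|y-T_ky\|$, $k\le n$, with a constant independent of $n$. No limit mapping is needed.
2. All three problems are monotone equilibrium problems, so one lemma identifies weak limits for all of them.
3. The usual estimate has a negative term at $x_n$ and an error term at $x_{n+1}$, which forces one to compare these points. Subtracting a fixed fraction of the decrease from $\|x_n-z\|^2$ places both terms at $x_{n+1}$. We therefore never prove $x_{n+1}-x_n\to0$ or $W_nx_n-x_n\to0$, even along a subsequence.

Several ingredients have earlier sources. Lemma 2.1 is Minty's argument [9] in its form for bifunctions [1]. Lemma 2.3 starts from the same norm identity as [3, (2.20)], but retains a different pair of terms. A decrease inequality of similar shape is the hypothesis of the finite-dimensional results in [10]. Weighing a residual against the step size, as in Step 2, is a device that we recall from work on split fixed-point problems (compare [11]). The third observation is akin to viewing Halpern's iteration half a step later, as in [12]. The closing lines of Step 3 are the standard proof of Xu's lemma [13].

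## 2. Preliminaries

We use only the following textbook facts. Bounded sequences in $C$ have subsequences converging weakly in $C$. Convex lower semicontinuous functions on $C$ are weakly lower semicontinuous. The projection onto a nonempty closed convex set $K$ satisfies

$$\langle x-P_Kx,\,y-P_Kx\rangle\le0,\qquad\forall x\in H,\ y\in K. \tag{2.1}$$

Finally, if $a+b+c=1$, then

$$\begin{aligned}
\|af+bg+ch\|^2={}&a\|f\|^2+b\|g\|^2+c\|h\|^2\\
&-ab\|f-g\|^2-ac\|f-h\|^2-bc\|g-h\|^2.
\end{aligned} \tag{2.2}$$

The standard conditions on a bifunction $F$ are that, for all $x,y,v\in C$:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tv+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1.** *Let $G$ satisfy (A1)–(A4). Then $EP(G)$ is closed and convex. If $v_n\rightharpoonup w$ in $C$ and $\liminf_nG(v_n,y)\ge0$ for every $y\in C$, then $w\in EP(G)$.*

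*Proof.* We claim that

$$EP(G)=\{w\in C: G(y,w)\le0\ \ \forall y\in C\}. \tag{2.3}$$

The inclusion $\subset$ follows from (A2). Let $w$ belong to the right side, let $y\in C$, and put $y_t=ty+(1-t)w$ for $0<t<1$. Then

$$0=G(y_t,y_t)\le tG(y_t,y)+(1-t)G(y_t,w)\le tG(y_t,y),$$

so (A3) gives $G(w,y)\ge0$. This proves (2.3), whose right side is closed and convex by (A4). For the last assertion, (A4) and (A2) give $G(y,w)\le\liminf_nG(y,v_n)\le0$ for every $y\in C$. $\square$

If $B:C\to H$ is monotone and continuous, then $G(x,y)=\langle Bx,y-x\rangle$ satisfies (A1)–(A4), and $EP(G)=VI(C,B)$. This covers $B=A$, and also $B=I-T$ for nonexpansive $T:C\to C$. In the latter case $EP(G)=\operatorname{Fix}(T)$, since $G(x,Tx)=-\|x-Tx\|^2$.

**Definition 2.2** (see [3]). For $k\ge1$, let $T_k:C\to C$, and let $a_k,b_k,c_k\in(0,1)$ satisfy $a_k+b_k+c_k=1$. The associated *$S$-mappings* are $S_n=U_{n,1}$, where

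$$U_{n,n+1}=I,\qquad U_{n,k}=a_kT_kU_{n,k+1}+b_kU_{n,k+1}+c_kI\quad(k=n,\dots,1).$$

**Lemma 2.3.** *Let the $T_k$ be nonexpansive with a common fixed point $z$, and put $\mu_k=a_kb_kc_k\prod_{j<k}(1-c_j)>0$. Then, for all $y\in C$ and $n\ge1$,*

$$\|S_ny-z\|^2\le\|y-z\|^2-\sum_{k=1}^n\mu_k\|y-T_ky\|^2. \tag{2.4}$$

*Proof.* Put $e_k=\|y-z\|^2-\|U_{n,k}y-z\|^2$. Given $k\le n$, write $v=U_{n,k+1}y$, $p=\|T_kv-y\|$, and $q=\|v-y\|$. Apply (2.2) to $T_kv-z$, $v-z$, and $y-z$. Since $\|T_kv-z\|\le\|v-z\|$, we obtain

$$e_k\ge(1-c_k)e_{k+1}+c_k(a_kp^2+b_kq^2).$$

The Cauchy–Schwarz inequality and $\|y-T_ky\|\le p+q$ give

$$a_kp^2+b_kq^2\ge(b_k+a_k)(a_kp^2+b_kq^2)\ge a_kb_k(p+q)^2\ge a_kb_k\|y-T_ky\|^2.$$

Hence $e_k\ge(1-c_k)e_{k+1}+a_kb_kc_k\|y-T_ky\|^2$. Iterating from $e_{n+1}=0$ yields (2.4). $\square$

## 3. Main Result

**Theorem 3.1.** *Let $F$ satisfy (A1)–(A4), let $A:C\to H$ be $\alpha$-inverse-strongly monotone, and let $0<\lambda<2\alpha$. Let $T_k:C\to C$, $k\ge1$, be nonexpansive, with $S_n$ as in Definition 2.2, and suppose that*

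$$\mathfrak F=\bigcap_{k\ge1}\operatorname{Fix}(T_k)\cap EP(F)\cap VI(C,A)\ne\emptyset.$$

*Let $u\in C$, and let $\{x_n\},\{u_n\}\subset C$ satisfy, for $n\ge1$,*

$$\begin{gathered}
F(u_n,y)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0,\qquad\forall y\in C,\\
x_{n+1}=\alpha_nu+\beta_nP_C(I-\lambda A)x_n+\gamma_nS_nP_C(I-\lambda A)u_n,
\end{gathered} \tag{3.1}$$

*where $r_n>0$ and $\alpha_n,\beta_n,\gamma_n\in[0,1]$ have sum $1$. Assume that*

- *(i) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;*
- *(ii) $\liminf_n\gamma_n>0$ and $\liminf_nr_n>0$.*

*Then $\{x_n\}$ and $\{u_n\}$ converge strongly to $z=P_{\mathfrak F}u$.*

*Proof.* By Lemma 2.1, $\mathfrak F$ is closed and convex, so $z$ is defined. Fix $\theta$ with $0<\theta<\liminf_n\gamma_n$, and put

$$Q=P_C(I-\lambda A),\quad y_n=Qu_n,\quad s_n=\|x_n-z\|^2,\quad d_n=s_n-\|S_ny_n-z\|^2.$$

*Step 1. We show that $\{x_n\}$ is bounded and that, with $\nu=1-\lambda/(2\alpha)>0$,*

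$$d_n\ge\|x_n-u_n\|^2+\nu\|u_n-y_n\|^2+\sum_{k=1}^n\mu_k\|y_n-T_ky_n\|^2. \tag{3.2}$$

Taking $y=z$ in (3.1) and using (2.3), we get $\langle x_n-u_n,z-u_n\rangle\le r_nF(u_n,z)\le0$. Thus

$$\|u_n-z\|^2\le\|x_n-z\|^2-\|x_n-u_n\|^2. \tag{3.3}$$

For $v\in C$, put $g=Av-Az$. Using in turn (2.1), $z\in VI(C,A)$, and (1.1), we have

$$\begin{aligned}
\langle v-Qv,z-Qv\rangle&\le\lambda\langle Av,z-Qv\rangle\le\lambda\langle g,z-Qv\rangle\\
&\le\lambda\bigl(\|g\|\,\|v-Qv\|-\alpha\|g\|^2\bigr)\le\frac{\lambda}{4\alpha}\|v-Qv\|^2.
\end{aligned}$$

Twice the left side equals $\|v-Qv\|^2+\|Qv-z\|^2-\|v-z\|^2$, so

$$\|Qv-z\|^2\le\|v-z\|^2-\nu\|v-Qv\|^2. \tag{3.4}$$

Adding (3.3), (3.4) at $v=u_n$, and (2.4) at $y=y_n$ gives (3.2). In particular, $0\le d_n\le s_n$. Together with (3.4) at $v=x_n$, this gives

$$\|x_{n+1}-z\|\le\alpha_n\|u-z\|+(1-\alpha_n)\|x_n-z\|,$$

so $\|x_n-z\|\le\max\{\|u-z\|,\|x_1-z\|\}$ for all $n$.

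*Step 2. We show that, for each $\varepsilon>0$ and all sufficiently large $n$,*

$$2\alpha_{n-1}\langle u-z,x_n-z\rangle\le\theta d_n+\varepsilon\alpha_{n-1}. \tag{3.5}$$

Suppose that (3.5) fails along a subsequence. We may assume that $x_n\rightharpoonup w\in C$ along it, and all limits in this step refer to that subsequence. Since $d_n\ge0$, $\alpha_{n-1}\to0$, and $\{x_n\}$ is bounded, the failure of (3.5) implies

$$2\langle u-z,x_n-z\rangle>\varepsilon\qquad\text{and}\qquad d_n\to0. \tag{3.6}$$

By (3.2), $x_n-u_n\to0$, $u_n-y_n\to0$, and $y_n-T_ky_n\to0$ for each fixed $k$. Hence $u_n\rightharpoonup w$ and $y_n\rightharpoonup w$, and $\{Au_n\}$ is bounded because $A$ is Lipschitz. For every $y\in C$, using (3.1) in the first line and (2.1) in the second, we have

$$\begin{gathered}
F(u_n,y)\ge r_n^{-1}\langle x_n-u_n,y-u_n\rangle\to0,\\
\langle Au_n,y-u_n\rangle\ge\lambda^{-1}\langle u_n-y_n,y-y_n\rangle+\langle Au_n,y_n-u_n\rangle\to0,\\
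\langle y_n-T_ky_n,y-y_n\rangle\to0.
\end{gathered}$$

Lemma 2.1, applied to each line, gives $w\in\mathfrak F$. Then $\langle u-z,w-z\rangle\le0$ by (2.1), contrary to (3.6).

*Step 3. We show that $x_n\to z$ and $u_n\to z$.* Put

$$t_n=s_n-\theta d_n\ge(1-\theta)s_n,$$

and fix $\varepsilon>0$. We use $\|f+g\|^2\le\|f\|^2+2\langle g,f+g\rangle$, then convexity of $\|\cdot\|^2$ with (3.4), and finally $\gamma_n\ge\theta$ with (3.5). For all $n$ from some $N$ on, this gives

$$\begin{aligned}
s_{n+1}&\le\|\beta_n(Qx_n-z)+\gamma_n(S_ny_n-z)\|^2+2\alpha_n\langle u-z,x_{n+1}-z\rangle\\
&\le(1-\alpha_n)s_n-\gamma_nd_n+2\alpha_n\langle u-z,x_{n+1}-z\rangle\\
&\le(1-\alpha_n)t_n+\theta d_{n+1}+\varepsilon\alpha_n.
\end{aligned}$$

In other words, $t_{n+1}-\varepsilon\le(1-\alpha_n)(t_n-\varepsilon)$. Since $\sum_n\alpha_n=\infty$,

$$t_{n+1}-\varepsilon\le(t_N-\varepsilon)\prod_{j=N}^n(1-\alpha_j)\to0.$$

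As $\varepsilon$ is arbitrary, $t_n\to0$. Since $\theta<1$, it follows that $x_n\to z$, and (3.3) gives $u_n\to z$. $\square$

**Remark 3.2.** Theorem 3.1 contains [3, Theorem 3.1], where $\mathfrak F\ne\emptyset$ is implicit in the notation $P_{\mathfrak F}u$. That theorem assumes (i) and confines $\beta_n$ and $r_n$ to compact subintervals of $(0,1)$ and $(0,2\alpha)$, respectively. Since $\gamma_n=1-\alpha_n-\beta_n$, these assumptions imply (ii). We have not used its further hypotheses that $\sup_k(a_k+b_k)<1$, that $\sum_ka_k<\infty$, and that $\{\alpha_n\},\{\beta_n\},\{\gamma_n\},\{r_n\}$ have bounded variation.

**Remark 3.3.** The scheme can always be run: under (A1)–(A4), for each $x_n\in H$ and $r_n>0$, exactly one $u_n\in C$ satisfies the first line of (3.1) [1, 2]. The proof above applies to any sequences satisfying (3.1) and does not use this fact.

## 4. Application

The application in [3, Theorem 4.3] follows under the same reduced hypotheses. For $\kappa\in[0,1)$, a mapping $R:C\to C$ is a *$\kappa$-strict pseudocontraction* if

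$$\|Rx-Ry\|^2\le\|x-y\|^2+\kappa\|(I-R)x-(I-R)y\|^2,\qquad\forall x,y\in C. \tag{4.1}$$

**Theorem 4.1.** *Let $R_k:C\to C$ be $\kappa_k$-strict pseudocontractions, and form $S_n$ from $T_k=\kappa_kI+(1-\kappa_k)R_k$ as in Definition 2.2. Let $F$, $A$, $u$, and the parameters be as in Theorem 3.1, including (i) and (ii). If*

$$\mathfrak F=\bigcap_{k\ge1}\operatorname{Fix}(R_k)\cap EP(F)\cap VI(C,A)\ne\emptyset,$$

*then any sequences $\{x_n\},\{u_n\}\subset C$ satisfying (3.1) converge strongly to $P_{\mathfrak F}u$.*

*Proof.* Clearly $\operatorname{Fix}(T_k)=\operatorname{Fix}(R_k)$. The following computation goes back to [14]. With $f=x-y$ and $g=R_kx-R_ky$, (2.2) and (4.1) give

$$\|T_kx-T_ky\|^2=\kappa_k\|f\|^2+(1-\kappa_k)\bigl(\|g\|^2-\kappa_k\|f-g\|^2\bigr)\le\|f\|^2.$$

Thus each $T_k$ is nonexpansive, and Theorem 3.1 applies. $\square$
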